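\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\X{\mathcal{X}}\def\V{\mathcal{V}}\def\W{\mathsf{W}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\var}{Var}\DeclareMathOperator{\cov}{Cov}\DeclareMathOperator{\osc}{osc}
\newtheorem{theo}{Theorem}\newtheorem{lem}{Lemma}\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}\newtheorem{cor}{Corollary}

\title{Two Neighbors Suffice for Nearest Neighbor Resampling of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor resampling turns one observed trajectory into a simulator: pick one of the $k$ recorded states closest to the current one and move to its recorded successor. Existing guarantees for long simulations let the number of neighbors diverge, so that the transition kernel is estimated consistently. We prove that $k=2$ is enough. For a Markov chain on $\R^d$ whose transition density is bounded above and below, the simulator built from $n$ transitions mixes in $O(\log n)$ steps from every state. Its stationary process is consistent, and so is the resulting bootstrap. These conclusions need no smoothness and hold whenever $2\le k=o(n)$. For an $\alpha$-H\"older kernel on a bounded set and fixed $k$, the errors are of order $n^{-1/2}+n^{-\alpha/d}$ up to logarithms. The same bound holds for off-policy evaluation of the average reward from a single trajectory. The second neighbor cannot be removed: with $k=1$ the bootstrap fails, and the long-run error can be as large as $n^{-1/4}$ even for a constant kernel.
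\end{abstract}

\section{Introduction}

A simple way to learn a generative model of a dynamical system is to reuse its recorded transitions. At each step, one retrieves a recorded state near the current state, called the \emph{donor}, and outputs whatever followed it. This is the nearest neighbor bootstrap of \citet{ls}. Closely related procedures are used for texture synthesis \citep{lb} and as simulators in offline reinforcement learning \citep{fmwe,gor}.

How many neighbors does such a simulator need? \citet{ls} suggest $k\approx\sqrt n$. The consistency proofs for its kernel counterparts also use a diverging number of donors \citep{raj,pp,lb}, because they first show that the estimated transition kernel approaches the true one. For fixed $k$ this is false, since the estimate has only $k$ atoms.

For a \emph{single} transition from independent queries, a fixed $k$ is known to work, because the noise of different donors averages out \citep{ai,pty}. In a long simulation, however, each query is produced by the same data that answer it. A bootstrap series uses many transitions repeatedly, and an infinite rollout could be dominated by a few donors that keep pointing to each other. To our knowledge, it has remained open whether a bounded number of neighbors can give the correct long-run behavior.

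In this paper, we answer this question for chains with a transition density bounded above and below. We condition on the set of observed states and regard their temporal order as a random cycle. The simulator then becomes a random walk on a random directed graph. With two neighbors this walk branches, spreads over the data in logarithmic time, and rarely meets a transition twice before it has mixed.

Our contributions are as follows.
(i) The simulator mixes in $O(\log n)$ steps from its worst starting point.
(ii) Its stationary process is consistent for $2\le k=o(n)$, without smoothness. The stochastic error is $n^{-1/2}$ up to logarithms, uniformly in $k$.
(iii) The nearest neighbor bootstrap is valid over the same range of $k$, with a finite-sample bound.
(iv) The bounds fail for $k=1$.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} the method. Section~\ref{sec:theory} contains the main results, which Section~\ref{sec:app} applies to the bootstrap and to policy evaluation. Sections~\ref{sec:related} and~\ref{sec:ext} discuss earlier work and remaining questions. Proofs are in the appendices.

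\section{Problem setup}\label{sec:setup}

Let $\X\subset\R^d$ be a Borel set and let $P$ be an unknown Markov kernel on $\X$ with invariant law $\pi$.

\begin{Def}[Observed trajectory]
The data $X_1,\dots,X_{n+1}$, $n\ge2$, form a stationary Markov chain with kernel $P$. The points $X_1,\dots,X_n$ are the \emph{donors}, and $X_{j+1}$ is the \emph{successor} of donor $j$.
\end{Def}

\begin{Def}[Target chain]
Given a known Markov kernel $Q$ on $\X$, called the \emph{query kernel}, the target chain has kernel $K=QP$.
\end{Def}

The identity $Q=I$ corresponds to reproducing the observed process. Other choices describe an intervention before each transition, such as replacing the action by one drawn from a new policy. We assume the following.
\begin{enumerate}[label=(X\arabic*)]
\item\label{X1} The law $\pi$ has no atoms, and $P(x,dy)=p(x,y)\pi(dy)$ with $0<p_-\le p(x,y)\le p_+<\infty$.
\item\label{X2} There is $\kappa<\infty$ such that $\pi Q\le\kappa\pi$.
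\end{enumerate}
Assumption~\ref{X1} holds whenever the transition density with respect to some atomless probability measure lies between two positive constants. Assumption~\ref{X2} is automatic for $Q=I$. Since $K(x,\cdot)\ge p_-\pi$, the target chain has a unique invariant law $\nu$.

All functions below are measurable and nonrandom unless they are defined from the data. For a stationary $K$-chain $(Z_t)$ and bounded functions $f,f_0,\dots,f_r$, put
\[
\nu[f_0,\dots,f_r]=\E\prod_{t=0}^r f_t(Z_t),\qquad
s^2(f)=\var f(Z_0)+2\sum_{t\ge1}\cov(f(Z_0),f(Z_t)).
\]
We want a simulator that reproduces these quantities. Throughout, $\theta=p_-/p_+$ and total variation takes values in $[0,1]$. The positive constants $C,c$ depend only on $d,p_-,p_+,\kappa$ unless stated otherwise, and $C_r$ may also depend on $r$.

\section{The resampling method}\label{sec:method}

Fix $k\le n$ and weights $w_1\ge\dots\ge w_k>0$ summing to one. Donors are ranked by Euclidean distance to the query, with ties broken by the lexicographic order of their positions.

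\begin{algorithm}[htb]
\caption{Nearest Neighbor Resampling}
\begin{algorithmic}
\State \textbf{Input:} trajectory $X_1,\dots,X_{n+1}$, initial state $Y_0$, length $m$.
\For{$t=1,\dots,m$}
\State Draw a query $y\sim Q(Y_{t-1},\cdot)$ and, independently, a rank $l$ with probability $w_l$.
\State Let $j$ be the $l$-th nearest donor to $y$, and set $Y_t=X_{j+1}$.
\EndFor
\State \Return $Y_1,\dots,Y_m$.
\end{algorithmic}
\end{algorithm}

Our only condition on the weights is
\begin{enumerate}[label=(W)]
\item\label{W} $w_1\le2/3$.
\end{enumerate}
For every $k\ge2$, it covers both the uniform weights and the weights $w_l\propto1/l$ of \citet{ls}.

Let $W(x,j)$ be the probability of choosing donor $j$ from state $x$. The simulator has kernel
\[
\hat K(x,\cdot)=\sum_{j=1}^n W(x,j)\,\delta_{X_{j+1}}.
\]
Let $\hat\nu=\lim_m m^{-1}\sum_{t=1}^m\hat K^t(X_{n+1},\cdot)$, which is an invariant law of $\hat K$. We define $\hat\nu[f_0,\dots,f_r]$ and $\hat s^2(f)$ from $(\hat K,\hat\nu)$ as above, and write $\P^*,\E^*$ for probability and expectation given the data.

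\paragraph{Computing time}
When $Q=I$ and $k=2$, it suffices to store two neighbors of each observation. Every simulated step then takes constant time.

\section{Theoretical analysis}\label{sec:theory}

\subsection{The key decomposition}

We compare the simulator with an auxiliary chain that chooses donors in the same way but draws a new successor at every visit. Let $\pi_n$ be the empirical measure of $X_2,\dots,X_{n+1}$, and set
\[
R(x,dy)=\frac{p(x,y)\,\pi_n(dy)}{\int p(x,z)\,\pi_n(dz)},\qquad
\tilde K(x,\cdot)=\sum_{j=1}^nW(x,j)R(X_j,\cdot).
\]
Then
\begin{equation}\label{eq:sandwich}
\theta\pi_n\le\tilde K(x,\cdot)\le\pi_n/\theta ,
\end{equation}
so $\tilde K$ has a unique invariant law $\tilde\nu$. We write $\tilde s^2(f)$ for its long-run variance. The error splits as
\begin{equation}\label{eq:dec}
\frac1m\sum_{t=1}^mf(Y_t)-\nu f=
\underbrace{\frac1m\sum_{t=1}^mf(Y_t)-\hat\nu f}_{\text{rollout error}}
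+\underbrace{(\hat\nu-\tilde\nu)f}_{\text{reuse error}}
+\underbrace{(\tilde\nu-\nu)f}_{\text{matching error}}.
\end{equation}

\subsection{Rollout error}

The first term is governed by the mixing time of the simulator. The next result, proved in Appendix~\ref{app:mix}, rules out traps anywhere in the data.

\begin{theo}\label{th:mix}
Suppose that \ref{X1}, \ref{X2} and \ref{W} hold. There is an event $\mathcal M$ of probability at least $1-Cn^{-1/2}$ on which
\[
\sup_{x\in\X}\tv{\hat K^t(x,\cdot)-\hat\nu}\le2\exp\Big(-\frac{t}{C\log n}\Big)\qquad\text{for all }t\ge0 .
\]
In particular, $\hat\nu$ is the only invariant law on $\mathcal M$.
\end{theo}

\paragraph{Notes.}
The order $\log n$ is exact for $Q=I$ and fixed $k$. At most $k^t$ observations can be reached from a given one in $t$ steps. By the cone argument of \citet{stone}, each of them can be reached from at most $(Ck)^t$ observations. So two starting points have mutually singular $t$-step laws as long as $(Ck^2)^t<n$.

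\subsection{Reuse error}

Although $\hat K(x,\cdot)$ and $\tilde K(x,\cdot)$ are nearly singular for fixed $k$, the two chains have almost the same long-run statistics. The proof is in Appendix~\ref{app:reuse}.

\begin{prop}\label{pr:reuse}
Suppose that \ref{X1}, \ref{X2} and \ref{W} hold, and let $f,f_0,\dots,f_r$ be bounded by one. Then
\[
\E\big|\hat\nu[f_0,\dots,f_r]-\tilde\nu[f_0,\dots,f_r]\big|\le C_r\frac{\log^6n}{\sqrt n},\qquad
\E\big[1_{\mathcal M}|\hat s^2(f)-\tilde s^2(f)|\big]\le C\frac{\log^8n}{\sqrt n}.
\]
\end{prop}

\subsection{Matching error}

Draw $i$ uniformly from $\{2,\dots,n+1\}$, a query $y\sim Q(X_i,\cdot)$, and a donor $j$ for $y$ as in the algorithm. Define
\[
\beta_n=\E\tv{P(y,\cdot)-P(X_j,\cdot)} .
\]
To obtain a rate for $\beta_n$, but not for its convergence, we use a smoothness condition.
\begin{enumerate}[label=(H)]
\item\label{H} $\X$ is bounded and $\tv{P(x,\cdot)-P(x',\cdot)}\le L\|x-x'\|^\alpha$, where $0<\alpha\le1$ and $\alpha<d$.
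\end{enumerate}

\begin{prop}\label{pr:match}
Suppose that \ref{X1} and \ref{X2} hold, and let $f,f_0,\dots,f_r$ be bounded by one. Then
\[
\E\big|\tilde\nu[f_0,\dots,f_r]-\nu[f_0,\dots,f_r]\big|+\E|\tilde s^2(f)-s^2(f)|\le C_r\Big\{\sqrt{\frac{\log n}n}+\beta_n\Big\}.
\]
If $k/n\to0$, then $\beta_n\to0$. Under \ref{H}, $\beta_n\le C'(k/n)^{\alpha/d}$, where $C'$ also depends on $L$, $\alpha$ and the diameter of $\X$.
\end{prop}

Combining the three terms gives our main bound. Both statements are proved in Appendix~\ref{app:match}.

\begin{theo}\label{th:main}
Suppose that \ref{X1}, \ref{X2} and \ref{W} hold, and let $f,f_0,\dots,f_r$ be bounded by one. For every $m\ge1$ and every initial state, possibly depending on the data,
\begin{align*}
\E\Big|\frac1m\sum_{t=1}^mf(Y_t)-\nu f\Big|&\le C\Big\{\sqrt{\frac{\log n}m}+\frac{\log^6n}{\sqrt n}+\beta_n\Big\},\\
\E\big|\hat\nu[f_0,\dots,f_r]-\nu[f_0,\dots,f_r]\big|&\le C_r\Big\{\frac{\log^6n}{\sqrt n}+\beta_n\Big\}.
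\end{align*}
\end{theo}

\paragraph{Notes.}
(i) There is no term $k^{-1/2}$, and the error does not accumulate with $m$. Under \ref{H}, the bound is smallest at $k=2$.

\noindent(ii) An analysis through the pointwise error of $\hat K$ pays $k^{-1/2}+(k/n)^{\alpha/d}$, which is at best $n^{-\alpha/(2\alpha+d)}$. Our exponent $\min(1/2,\alpha/d)$ is strictly larger. For Lipschitz kernels and $d\le2$ it is the parametric one (take $\alpha=1/2$ if $d=1$).

\medskip
The theorem does not extend to one neighbor, as we show in Appendix~\ref{app:one}.

\begin{prop}\label{pr:one}
There are $P$ and $Q$ satisfying \ref{X1} and \ref{X2}, with $\beta_n=0$, such that for $k=1$ and all large $n$,
\[
\sup_{|f|\le1}\E|\hat\nu f-\nu f|\ge c\,n^{-1/4}.
\]
\end{prop}

\section{Applications to the bootstrap and to policy evaluation}\label{sec:app}

\subsection{Validity of the nearest neighbor bootstrap}

Take $Q=I$, so that $K=P$ and $\nu=\pi$. The bootstrap approximates the law of the first statistic below by the conditional law of the second:
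\[
S_n=\frac1{\sqrt n}\sum_{t=1}^n\{f(X_t)-\pi f\},\qquad S_n^*=\frac1{\sqrt n}\sum_{t=1}^n\{f(Y_t)-\hat\nu f\}.
\]

\begin{theo}\label{th:boot}
Suppose that \ref{X1} and \ref{W} hold, $|f|\le1$ and $s^2(f)>0$. Then
\[
\E\sup_{x\in\X,\,z\in\R}\big|\P^*(S_n^*\le z\mid Y_0=x)-\P(S_n\le z)\big|\le C\Big\{\frac{\log^8n}{\sqrt n}+\beta_n\Big\},
\]
where $C$ also depends on $s^2(f)$. In particular, with uniform or harmonic weights, the bootstrap is consistent whenever $2\le k=o(n)$.
\end{theo}

\paragraph{Notes.}
The proof is in Appendix~\ref{app:boot}. For $k=1$, the simulated path is determined by $Y_0$, so the left side is at least $1/2-o(1)$. Among fixed values of $k$, the conclusion therefore holds exactly when $k\ge2$.

\subsection{Average-reward off-policy evaluation}

Consider a Markov decision process with state-action pairs $x=(s,a)\in\R^d$ and a known reward $g$, $|g|\le1$. We observe one stationary trajectory under a policy $\mu_0$, which may be unknown, and want the average reward of a policy $\mu_1$. Set
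\[
Q((s,a),\cdot)=\delta_s\otimes\mu_1(\cdot\mid s),\qquad f(s,a)=\int g(s,a')\mu_1(da'\mid s).
\]

\begin{cor}
Suppose that the next-state density, with respect to a fixed atomless probability measure, lies between two positive constants. Suppose also that $\mu_1(\cdot\mid s)\le\kappa\mu_0(\cdot\mid s)$ for all $s$. With two equally weighted neighbors, $\hat\nu f$ converges in $L^1$ to the average reward of $\mu_1$. Under \ref{H}, the error is $O(n^{-1/2}\log^6n+n^{-\alpha/d})$.
\end{cor}

Indeed, $p((s,a),(s',a'))$ is the next-state density divided by the stationary state density, which gives \ref{X1}. The condition on the policies gives \ref{X2}. The state component of a $K$-chain evolves as under $\mu_1$, so $\nu f$ is the average reward, and Theorem~\ref{th:main} applies.

\section{Related work}\label{sec:related}

\paragraph{Resampling Markov processes}
\citet{raj} and \citet{hor} simulate from a kernel estimate of the transition density. The local bootstrap of \citet{pp} resamples recorded successors and is the closest predecessor of Theorem~\ref{th:boot}. \citet{lb} extend it to random fields. These results use smoothness and a diverging effective number of neighbors. They also cover higher-order dependence, which we do not. The regenerative bootstrap of \citet{bc} needs an estimate of the transition density when the chain has no atom.

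\paragraph{Matching with few neighbors}
\citet{ai} analyze matching estimators with a fixed number of matches. \citet{pty} prove the rate $n^{-1/2}+(k/n)^{1/d}$ for an integrated nearest neighbor conditional sampler built from independent data. They control its variance by the sum of the squared donor weights, and Lemma~\ref{lem:finite} uses a multi-step version of that bound. In their setting $k=1$ is the best choice. Proposition~\ref{pr:one} shows that this changes when the sampler is iterated indefinitely.

\paragraph{Simulators in reinforcement learning}
\citet{fmwe} assemble finite-horizon trajectories from nearest transitions, using each at most once. \citet{gor} prove consistency of nearest neighbor resampling for finite-horizon episodes with $k\to\infty$. \citet{og} treat average costs by kernel smoothing. Our result combines a single trajectory, an infinite horizon and fixed $k$.

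\paragraph{Random walks in random environments}
Logarithmic mixing is known for sparse random digraphs \citep{bcs} and for doubly stochastic chains composed with a uniform permutation \citep{cd,bp}. From this literature we take the technique of revealing the environment along several walks. Here the neighbor matrix need not be doubly stochastic, and the permutation is a nonuniform cycle whose law carries the information to be learned. We extract a uniform part of it by a variant of the splitting of \citet{num}.

\section{Extensions}\label{sec:ext}

\paragraph{Weaker ergodicity}
Both bounds in \ref{X1} are used to rearrange the trajectory at bounded cost in likelihood. They exclude Gaussian autoregressions and chains of overlapping lag vectors. We leave these cases open.

\paragraph{Sharper rates}
We have not optimized the powers of $\log n$. We also do not claim that $n^{-\alpha/d}$ is optimal among all estimators when $d>2\alpha$.

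\section{Conclusion}

A nearest neighbor simulator can have the right long-run behavior although its transition kernel does not converge. Under \ref{X1} and \ref{X2}, two neighbors give logarithmic mixing, a consistent stationary process and a valid bootstrap, and one neighbor does not give the same guarantees.

\begin{thebibliography}{99}\small
\bibitem[Abadie and Imbens(2006)]{ai} A. Abadie and G. Imbens. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 2006.
\bibitem[Ben-Hamou and Peres(2023)]{bp} A. Ben-Hamou and Y. Peres. Cutoff for permuted Markov chains. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59, 2023.
\bibitem[Bertail and Cl\'emen\c{c}on(2006)]{bc} P. Bertail and S. Cl\'emen\c{c}on. Regenerative block bootstrap for Markov chains. \emph{Bernoulli} 12, 2006.
\bibitem[Bordenave et~al.(2018)]{bcs} C. Bordenave, P. Caputo and J. Salez. Random walk on sparse random digraphs. \emph{Probab. Theory Related Fields} 170, 2018.
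\bibitem[Chatterjee and Diaconis(2020)]{cd} S. Chatterjee and P. Diaconis. Speeding up Markov chains with deterministic jumps. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem[Fonteneau et~al.(2010)]{fmwe} R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. \emph{AISTATS}, 2010.
\bibitem[Giegrich et~al.(2023)]{gor} M. Giegrich, R. Oomen and C. Reisinger. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.
\bibitem[Horowitz(2003)]{hor} J. Horowitz. Bootstrap methods for Markov processes. \emph{Econometrica} 71, 2003.
\bibitem[Lall and Sharma(1996)]{ls} U. Lall and A. Sharma. A nearest neighbor bootstrap for resampling hydrologic time series. \emph{Water Resources Research} 32, 1996.
\bibitem[Levina and Bickel(2006)]{lb} E. Levina and P. Bickel. Texture synthesis and nonparametric resampling of random fields. \emph{Ann. Statist.} 34, 2006.
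\bibitem[Nummelin(1978)]{num} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem[Ormoneit and Glynn(2002)]{og} D. Ormoneit and P. Glynn. Kernel-based reinforcement learning in average-cost problems. \emph{IEEE Trans. Automat. Control} 47, 2002.
\bibitem[Paparoditis and Politis(2002)]{pp} E. Paparoditis and D. Politis. The local bootstrap for Markov processes. \emph{J. Statist. Plann. Inference} 108, 2002.
\bibitem[Portier et~al.(2023)]{pty} F. Portier, L. Truquet and I. Yamane. Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969, 2023.
\bibitem[Rajarshi(1990)]{raj} M. Rajarshi. Bootstrap in Markov-sequences based on estimates of transition density. \emph{Ann. Inst. Statist. Math.} 42, 1990.
\bibitem[Stone(1977)]{stone} C. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
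\end{thebibliography}

\appendix

\section{Preliminary results}

We assume that $n$ exceeds a constant, since smaller values are covered by enlarging $C$. Put $\varepsilon=\sqrt{\log n/n}$. The observations are almost surely distinct. We use three elementary facts.

First, suppose that all rows of a kernel $G$ dominate $\gamma>0$ times a common probability measure. Then $G$ contracts oscillations by the factor $1-\gamma$. If $\mu$ is its invariant law, $g=\sum_{t\ge0}(G^tf-\mu f)$ solves the Poisson equation $g-Gg=f-\mu f$, and $\|g\|_\infty\le2\|f\|_\infty/\gamma$. This applies to $P$, $K$ and $\tilde K$.

Second, the reversed chain has transition density $p(y,x)$. Given $X_j$, we may thus reveal $X_{j+1},\dots,X_{n+1}$ and then $X_{j-1},\dots,X_1$, each having conditional $\pi$-density in $[p_-,p_+]$.

Third, a donor can be chosen by drawing $l$ with probability $l(w_l-w_{l+1})$, where $w_{k+1}=0$, and then drawing uniformly from the set $N_l(y)$ of the $l$ nearest donors.

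\begin{lem}\label{lem:load}
Let $\Lambda_j=\sum_{i=2}^{n+1}W(X_i,j)$. Then $\E[\Lambda_j\mid X_j]\le C$. Moreover, for $\Gamma=C\log n$, the event $\mathcal L=\{\max_j\Lambda_j\le\Gamma\}$ has probability at least $1-n^{-2}$.
\end{lem}

\begin{proof}
It suffices to prove $\P(\Lambda_j>Cs\mid X_j)\le Ce^{-s}$, $s\ge1$, for uniform weights on $l$ neighbors. The claims then follow from the third fact, by integration and by a union bound over $j$ and $l$.

Condition on $X_j=x$. Following \citet{stone}, cover $\R^d$ by a number of closed cones depending only on $d$, each with apex $x$ and angular diameter less than $60$ degrees. Fix a cone $\mathcal C$ and let $\eta=16ls/(p_-n)$. Let $r\in(0,\infty]$ be the largest radius for which $E=\mathcal C\cap\{y:\|y-x\|<r\}$ satisfies $\pi(E)\le\eta$.

If $r<\infty$, the set $\mathcal C\cap\{z:\|z-x\|\le r\}$ has measure at least $\eta$. The number of other donors in it dominates a binomial variable with mean at least $8ls$. So it is at least $l$, except with probability $e^{-s}$. Each such donor $z$ satisfies, for $y\in\mathcal C\setminus E$,
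\[
\|y-z\|^2<\|y-x\|^2+\|z-x\|^2-\|y-x\|\,\|z-x\|\le\|y-x\|^2 .
\]
Hence $\{y\in\mathcal C:j\in N_l(y)\}\subset E$. This inclusion is trivial if $r=\infty$.

For $i\ne j$, the variables $Q(X_i,E)\in[0,1]$ have successive conditional means at most $p_+\kappa\eta$. Their sum has exponential moment at most $\exp(2np_+\kappa\eta)$. Thus $\sum_iQ(X_i,E)\le1+2np_+\kappa\eta+s\le Cls$, except with probability $e^{-s}$. Sum over the cones and divide by $l$.
\end{proof}

\begin{lem}\label{lem:lln}
Let $h:\X^3\to[-1,1]$ and $\bar h(z)=\E h(z,X_1,X_2)$. With probability at least $1-n^{-2}$,
\[
\max_{i\le n}\Big|\frac1n\sum_{l=1}^nh(X_i,X_l,X_{l+1})-\bar h(X_i)\Big|\le C\varepsilon .
\]
\end{lem}

\begin{proof}
Fix $z$ in place of the first argument. By the Poisson equation for $x\mapsto\int h(z,x,y)P(x,dy)$, the centered sum is a martingale with bounded increments plus a bounded term. Azuma's inequality gives the bound with failure probability $n^{-4}$. Now fix $i$ and remove the at most two terms with $i\in\{l,l+1\}$. Given the other observations, $X_i$ has $\pi$-density at most $\theta^{-2}$. Substituting $z=X_i$ therefore multiplies the bound on the failure probability by at most $\theta^{-2}$. A union bound over $i$ concludes.
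\end{proof}

Let $\mathcal G$ be the event on which this bound, with a larger $C$, holds for the two functions
\[
h(z,x,y)=p(z,y)\qquad\text{and}\qquad h(z,x,y)=\frac{p(x,z)p(z,y)}{p(x,y)} .
\]
Both have $\bar h=1$ $\pi$-almost everywhere, and $\P(\mathcal G^c)\le2n^{-2}$.

\paragraph{The trajectory as a random cycle.}
Let $\V$ be generated by $X_1$, $X_{n+1}$ and the unordered set $\{X_2,\dots,X_n\}$. On $V=\{X_1,\dots,X_n\}$ define $\sigma(X_i)=X_{i+1}$ for $i<n$, and $\sigma(X_n)=X_1$. Put $\bar v=v$ for $v\ne X_1$, and $\bar v=X_{n+1}$ for $v=X_1$. The successor of a donor $u$ is then $\overline{\sigma(u)}$. Given $\V$, the law of $\sigma$ on the $n$-cycles of $V$ is proportional to
\[
\prod_{u\in V}\omega(u,\sigma(u)),\qquad\omega(u,v)=p(u,\bar v)\in[p_-,p_+].
\]
Let $\W(v,u)$ be the probability of choosing the donor located at $u$ from state $\bar v$. This stochastic matrix and the event $\mathcal L$ are $\V$-measurable. The entries of $\W$ are at most $w_1$, and on $\mathcal L$ its column sums are at most $\Gamma$. The donors chosen by the simulator form a Markov chain with matrix
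\[
M(u,u')=\W(\sigma(u),u').
\]
We call $(u,\sigma(u))$ an arc, with tail $u$ and head $\sigma(u)$. The next lemma says that an unrevealed arc is nearly a draw from $R$.

\begin{lem}\label{lem:arc}
Condition on $\V$ and on the event, of positive probability, that $\sigma$ contains a set $F$ of at most $n/4$ arcs. Let $u$ not be a tail of $F$, and let $q$ be the conditional law of $\sigma(u)$. Then
\[
\max_vq(v)\le\frac Cn,\qquad\sum_v|q(v)-R(u,\{\bar v\})|\le C\eta,
\]
where $\eta=\varepsilon+|F|/n+\P(\mathcal G^c\mid\V,F\subset\sigma)$.
\end{lem}

\begin{proof}
The arcs of $F$ split $V$ into $N=n-|F|$ directed paths, counting isolated vertices. The admissible cycles are the cyclic arrangements of these paths. In a cycle with $\sigma(u)=v$, move the path starting at $v$ to any of the $N-2$ other positions. This replaces three arcs, so it multiplies the weight by at least $\theta^3$. The original cycle is recovered by moving the path back after $u$. Hence $q(v)(N-2)\theta^3\le1$, which is the first claim.

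For the second, we may assume that $n^{-1}\sum_{v'}\omega(v,v')=1+O(\varepsilon)$ for all $v$. Indeed, this is a $\V$-measurable requirement of $\mathcal G$, and $\eta\ge1$ if it fails. Let $V_0$ consist of the vertices other than $u$ and $X_1$ that lie on no arc of $F$. Then $|V\setminus V_0|\le2|F|+2$.

Fix $v\in V_0$, and let $\sigma'$ be the cycle on $V\setminus\{v\}$ obtained by skipping $v$. Given $\sigma'$, the vertex $v$ is inserted after $x$ with probability $z_x/Z$. Here $x\ne v$ ranges over the vertices that are not tails of $F$, and
\[
z_x=\frac{\omega(x,v)\,\omega(v,\sigma'(x))}{\omega(x,\sigma'(x))},\qquad Z=\sum_xz_x .
\]
The $z_x$ lie between two positive constants, so $Z\ge cn$. Up to $O(|F|+1)$ terms, $Z$ is the second sum controlled by $\mathcal G$, with $X_i=v$. Thus $|n/Z-1|\le C(\varepsilon+|F|/n)$ on $\mathcal G$. Under the conditional law, it follows that
\[
nq(v)=\E[z_u\,n/Z]=\E z_u+O(\eta).
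\]
Also $\sigma'(u)=\sigma(u)$ unless $\sigma(u)=v$, which has probability at most $C/n$. The bounded function $h(v)=nq(v)/\omega(u,v)$ therefore satisfies
\[
h(v)=\E\frac{\omega(v,\sigma(u))}{\omega(u,\sigma(u))}+O(\eta)
=\frac1n\sum_{v'\in V}\omega(v,v')h(v')+O(\eta),\qquad v\in V_0 .
\]
Let $R_0$ be the restriction of $\omega$ to $V_0\times V_0$, with rows normalized to sum to one. By the estimate on the row sums, $h=R_0h+O(\eta)$ on $V_0$. All entries of $R_0$ are at least $\theta/|V_0|$, so
\[
\osc_{V_0}h\le(1-\theta)\osc_{V_0}h+C\eta .
\]
Hence $h=h_0+O(\eta)$ on $V_0$ for a constant $h_0\in[0,C]$, and $\sum_{v\in V}|q(v)-h_0\omega(u,v)/n|\le C\eta$. Since $q$ has mass one, normalizing the second vector at most doubles this distance.
\end{proof}

We will generate walks while revealing $\sigma$ only where they need it. A vertex is \emph{fresh} if its outgoing arc has not been revealed. Each tail is selected using earlier answers and independent randomness, so conditioning on the history amounts to conditioning on the revealed arcs. Suppose that $\mathcal L$ holds and at most $n/4$ arcs have been revealed. A step from a fresh vertex then lands in a set $S$ determined by the history with probability
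\begin{equation}\label{eq:hit}
\sum_vq(v)\W(v,S)\le C\Gamma|S|/n .
\end{equation}

\section{Proof of Theorem~\ref{th:mix}}\label{app:mix}

In this appendix we condition on $\V$ and assume $\mathcal L$. Let $T=\lceil3\log n\rceil$. We show that walks spread out from almost every vertex, that every vertex leads to such vertices, and that two walks which have spread out can be made to meet.

\subsection{Spreading}

Consider two independent $M$-walks $(J_t)$ and $(J_t')$, $0\le t\le2T$, started at $x$. Call them \emph{untangled} if, for some $s<T$, they agree up to time $s$ and the vertices $J_0,\dots,J_{2T},J'_{s+1},\dots,J'_{2T}$ are all distinct. Let $\rho(x)$ be the probability, given $\sigma$, that they are tangled. Then $\rho(x)$ bounds the probability that one walk repeats a vertex, and
\begin{equation}\label{eq:l2}
\|M^t(x,\cdot)\|_2^2=\P^*(J_t=J_t')\le\rho(x),\qquad T\le t\le2T .
\end{equation}
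Call $x$ \emph{good} if $\rho(x)\le n^{-1/8}$, and let $\mathcal E=\{\sum_x\rho(x)\le n^{1/16}\}$.

\begin{lem}\label{lem:spread}
With probability at least $1-Cn^{-1/2}$, the event $\mathcal E$ holds and every row of $M$ gives mass at least $1/4$ to the good vertices.
\end{lem}

\begin{proof}
Let $F$ contain at most one arc. Let $x_1,\dots,x_l$, $l\le16$, be distinct vertices, none a tail of $F$. We claim that
\begin{equation}\label{eq:prod}
\E\Big[\prod_{i=1}^l\rho(x_i)\,\Big|\,F\subset\sigma\Big]\le\delta^l,\qquad\delta=C\log^3n/n .
\end{equation}
Generate a pair of walks from each $x_i$, one pair at a time. Advance the two walks together while they agree, and one after the other once they have separated. Declare \emph{seen} all the $x_i$, the tail of $F$, and every vertex visited so far. Abandon a pair as soon as a step lands on a vertex seen before that step, or if its walks still agree at time $T$.

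With this rule, every step starts from a fresh vertex, and $O(T)$ vertices are seen in total. A joint step keeps the walks together with probability at most $w_1\le2/3$. By \eqref{eq:hit}, given the earlier pairs, a pair is abandoned with probability at most $(2/3)^T+C\Gamma T^2/n\le\delta$. A tangled pair is always abandoned, which proves \eqref{eq:prod}.

As $\rho\le1$, expanding the power gives $\E(\sum_x\rho(x))^{16}\le C\sum_{l\le16}(n\delta)^l$. Hence $\P(\mathcal E^c)\le Cn^{-1}\log^{48}n$.

Next, for $u\in V$ let
\[
D(u)=\sum_{x\ne x'}M(u,x)M(u,x')\rho(x)\rho(x').
\]
Condition on $\sigma(u)=v$. By \eqref{eq:prod}, the terms with $u\notin\{x,x'\}$ have total mean at most $\delta^2$. Using $\rho(u)\le1$, the others have total mean at most $2\W(v,u)\delta$. Since $\E\W(\sigma(u),u)\le\delta$ by \eqref{eq:hit}, we obtain $\E D(u)\le3\delta^2$. Thus $\max_uD(u)\le n^{-1/4}/16$, except with probability $48n^{5/4}\delta^2\le Cn^{-1/2}$.

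On this event, the mass $b$ that row $u$ gives to vertices that are not good satisfies
\[
b^2-\tfrac23b\le n^{1/4}D(u)\le\tfrac1{16}.
\]
Therefore $b\le3/4$.
\end{proof}

\subsection{Meeting}

\begin{lem}\label{lem:meet}
Let $c_0=\theta^2/1600$ and fix $x,x'\in V$. The probability that $\mathcal E$ holds, $x$ and $x'$ are good, and $\tv{M^{3T}(x,\cdot)-M^{3T}(x',\cdot)}>1-c_0$ is at most $n^{-3}$.
\end{lem}

\begin{proof}
\emph{Extracting a uniform permutation.}
Let $\lambda=\theta/(100T)$. Given $\sigma$, mark each vertex $u$ independently with probability $\lambda p_-/\omega(u,\sigma(u))\in[\theta\lambda,\lambda]$. Let $U$ be the marked set, $N=|U|$ and $U'=\sigma(U)$. The pair $(\sigma,U)$ has probability proportional to
\[
(\lambda p_-)^N\prod_{u\notin U}\{\omega(u,\sigma(u))-\lambda p_-\}.
\]
Let $\mathcal H$ record $U$ and the arcs with unmarked tails. It determines $U'$. Given $\mathcal H$ with $N\ge1$, the map $\sigma|_U$ is uniform over the bijections $U\to U'$ that complete an $n$-cycle. These form a fraction $1/N$ of all bijections.

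Let $A$ be $M$ with its marked rows replaced by zero. For $T\le t<2T$, $y\in\{x,x'\}$, $u\in U$ and $v\in U'$, define the $\mathcal H$-measurable quantities
\[
\alpha_t^y(u)=A^t(y,u),\qquad r_t(v)=\W(v,\cdot)A^{3T-1-t},\qquad\bar r_t=\frac1N\sum_{v\in U'}r_t(v).
\]
Keeping only paths that step from a marked vertex exactly once gives the coordinatewise inequality
\begin{equation}\label{eq:once}
M^{3T}(y,\cdot)\ge S^y:=\sum_t\sum_{u\in U}\alpha_t^y(u)\,r_t(\sigma(u)).
\end{equation}
Let $\mathcal A\in\mathcal H$ be the event that, for all such $t$ and $y$,
\begin{enumerate}[label=(\alph*),nosep]
\item $N\ge\theta\lambda n/2$;
\item $\|\alpha_t^y\|_2^2\le n^{-1/8}$ and $\sum_{v\in U'}\|r_t(v)\|_2^2\le\Gamma n^{1/16}$;
\item $\sum_t\min(\|\alpha_t^x\|_1,\|\alpha_t^{x'}\|_1)\ge\theta\lambda T/4$;
\item $\|\bar r_t\|_1\ge1/2$.
\end{enumerate}

\emph{The marks are suitable with probability at least $1/2$.}
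Fix $\sigma$ for which $\mathcal E$ holds and $x,x'$ are good. Property (b) holds for every marking, by \eqref{eq:l2}, Jensen's inequality and the bound on the column sums of $\W$. Chebyshev's inequality gives (a) with probability $1-o(1)$.

The variable $M^t(y,U)$ has mean at least $\theta\lambda$ and variance at most $\lambda n^{-1/8}$. So with probability $1-o(1)$, all $2T$ of these variables are at least $\theta\lambda/2$. The difference $M^t(y,U)-\|\alpha_t^y\|_1$ is the probability that the walk is in $U$ both at time $t$ and earlier. Distinguishing whether the walk repeats a vertex, its mean over the marks is at most $\lambda(2T\lambda+\rho(y))\le3T\lambda^2$. By Markov's inequality, the sum of these differences over $t$ and $y$ exceeds $\theta\lambda T/4$ with probability at most $24T\lambda/\theta=0.24$. Outside these exceptions, (c) holds.

For every $t$, the quantity $N(1-\|\bar r_t\|_1)$ is at most the sum, over $u\in U$, of the probability that a walk from $u$ visits $U$ at one of the times $1,\dots,2T$. This sum has mean at most $\sum_u\lambda(2T\lambda+\rho(u))\le3T\lambda^2n$. It exceeds $\theta\lambda n/4$ with probability at most $0.12$. Otherwise (a) implies (d). Altogether, $\P(\mathcal A\mid\sigma)\ge1/2$.

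\emph{Suitable marks give overlap.}
Condition on $\mathcal H$ in $\mathcal A$, and first let $\sigma|_U$ be uniform over all bijections. Then $S^y$ has mean $\bar S^y=\sum_t\|\alpha_t^y\|_1\bar r_t$. The variance formula for sampling without replacement gives
\[
\E\Big\|\sum_u\alpha_t^y(u)\{r_t(\sigma(u))-\bar r_t\}\Big\|_2^2\le\frac{\|\alpha_t^y\|_2^2}{N-1}\sum_{v\in U'}\|r_t(v)\|_2^2 .
\]
By (a), (b) and Cauchy--Schwarz,
\[
\E\|S^y-\bar S^y\|_1\le T\Big(\frac{\Gamma n^{15/16}}{N-1}\Big)^{1/2}=o(1).
\]
Put $a_u=\sum_t\alpha_t^y(u)$, so that $\sum_ua_u^2\le T^2n^{-1/8}$. Exchanging the images of $u$ and $u'$ changes $\|S^y-\bar S^y\|_1$ by at most $2(a_u+a_{u'})$. If the images are revealed in decreasing order of $a_u$, the Doob martingale therefore has increments at most $4a_u$. Azuma's inequality yields
\[
\P(\|S^y-\bar S^y\|_1>c_0/2)\le\exp(-cn^{1/8}/T^2).
\]
Conditioning the bijection to complete an $n$-cycle multiplies this bound by at most $n$.

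By (c) and (d), the coordinatewise minimum of $\bar S^x$ and $\bar S^{x'}$ has mass at least $\theta\lambda T/8=2c_0$. With \eqref{eq:once}, this shows that
\[
\P\big(\mathcal A,\ \tv{M^{3T}(x,\cdot)-M^{3T}(x',\cdot)}>1-c_0\big)\le n^{-3}/2 .
\]
Since $\P(\mathcal A\mid\sigma)\ge1/2$ on the event in the statement, the lemma follows.
\end{proof}

Apply Lemma~\ref{lem:spread}, and Lemma~\ref{lem:meet} to all pairs. With probability at least $1-Cn^{-1/2}$, the following holds for any two starting vertices. Independent first steps take both walks to good vertices with probability at least $1/16$. From there they can be coupled to agree after $3T$ steps with probability at least $c_0$. Hence $M^{3T+1}$ contracts total variation by the factor $1-c_0/16$. As $Y_t$ is a function of the $t$-th donor,
\[
\sup_{x,x'\in\X}\tv{\hat K^t(x,\cdot)-\hat K^t(x',\cdot)}\le(1-c_0/16)^{\lfloor(t-1)/(3T+1)\rfloor},\qquad t\ge1 .
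\]
Integrating $x'$ against $\hat\nu$ and adding $\P(\mathcal L^c)$ to the failure probability proves Theorem~\ref{th:mix}.\qed

\section{Proof of Proposition~\ref{pr:reuse}}\label{app:reuse}

Start the simulator from a uniformly chosen donor, so that $Y_1\sim\pi_n$. Start the auxiliary chain $(\tilde Y_s)$ in the same way, so that $\tilde Y_1\sim n^{-1}\sum_jR(X_j,\cdot)$.

\begin{lem}\label{lem:finite}
Let $t\le C_0\log^2n$ and $H:\X^t\to[-1,1]$. Put $\hat\Phi=\E^*H(Y_1,\dots,Y_t)$ and $\tilde\Phi=\E^*H(\tilde Y_1,\dots,\tilde Y_t)$. Then $\E|\hat\Phi-\tilde\Phi|\le Cn^{-1/2}\log^6n$, where $C$ also depends on $C_0$.
\end{lem}

\begin{proof}
\emph{The mean.}
The variable $\tilde\Phi$ is $\V$-measurable. Given $\V$ in $\mathcal L$, generate the simulator while revealing $\sigma$, and couple it step by step with the auxiliary chain. Both choose donors by $\W$. At a fresh donor, Lemma~\ref{lem:arc} bounds the distance between their successor laws. By \eqref{eq:hit}, a donor is repeated with probability at most $C\Gamma t^2/n$. The conditional probabilities of $\mathcal G^c$ in Lemma~\ref{lem:arc} average to $\P(\mathcal G^c)$. Therefore
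\[
\E\big|\E[\hat\Phi\mid\V]-\tilde\Phi\big|\le C\{t\varepsilon+\Gamma t^2/n+t\,\P(\mathcal G^c)+\P(\mathcal L^c)\}\le Cn^{-1/2}\log^3n .
\]
Since $\E|\hat\Phi-\E[\hat\Phi\mid\V]|\le(\var\hat\Phi)^{1/2}$, it remains to bound this variance.

\emph{The variance.}
Let $\zeta(j)$ be the expected number of uses of donor $j$ in the $t$ steps, given the data. Then $\sum_j\zeta(j)^2$ is at most $t^2$ times the conditional probability that two independent runs share a donor. Generating the runs one after the other until the first repetition, \eqref{eq:hit} gives
\begin{equation}\label{eq:zeta}
\E\sum_j\zeta(j)^2\le C\Gamma t^4/n .
\end{equation}

Generate the data from independent variables $\xi_1,\dots,\xi_{n+1}$ as follows. The first determines $X_1$. For $i\ge2$, $\xi_i$ contains a coin with success probability $p_-/2$. On success, $X_i$ is a draw from $\pi$ determined by $\xi_i$ alone. Otherwise $\xi_i$ is used to draw $X_i$ from the residual kernel at $X_{i-1}$.

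Let $\tau_i$ be the first success after $i$, or $n+2$ if there is none. Put $D_i=\{i-1,\dots,\tau_i-1\}\cap\{1,\dots,n\}$. Replace $\xi_i$ by an independent copy, and mark the resulting quantities with a prime. The set $D_i$ is unchanged, and donors outside it keep their positions and successors.

Couple the two simulators by using the same first donor and, while they agree, the same query $y$ and neighborhood size $l$. The sets $N_l(y)\setminus D_i$ and $N_l'(y)\setminus D_i$ are initial segments of one ranking, so they are nested. The two runs can thus select the same donor outside $D_i$, except with probability at most $(|N_l(y)\cap D_i|+|N_l'(y)\cap D_i|)/l$. Summing over the steps gives
\[
|\hat\Phi-\hat\Phi'|\le2\{\zeta(D_i)+\zeta'(D_i)\}.
\]
By the Efron--Stein inequality, $\var\hat\Phi\le8\sum_i\E\zeta(D_i)^2$. Except with probability $n^{-3}$, all the $D_i$ have size at most $C\log n$, and each index belongs to at most $C\log n$ of them. Cauchy--Schwarz and \eqref{eq:zeta} now give
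\[
\var\hat\Phi\le C(\log n)^2\,\Gamma t^4/n+Ct^2n^{-2}\le Cn^{-1}\log^{11}n .\qedhere
\]
\end{proof}

By Theorem~\ref{th:mix} and \eqref{eq:sandwich}, we can choose $t_0=\lceil C\log^2n\rceil$ so that, on $\mathcal M$,
\[
\sum_{t\ge t_0-1}\sup_x\big\{\tv{\hat K^t(x,\cdot)-\hat\nu}+\tv{\tilde K^t(x,\cdot)-\tilde\nu}\big\}\le1/n .
\]
Apply Lemma~\ref{lem:finite} to $H=\prod_{s=0}^rf_s(y_{t_0+s})$. On $\mathcal M$, its two expectations are within $2/n$ of the stationary ones. The complement contributes at most $2\P(\mathcal M^c)$. This proves the first claim.

Next apply the lemma to $f(y_{t_0})$ and to $f(y_{t_0})f(y_{t_0+s})$, $0\le s\le t_0$. On $\mathcal M$, the stationary autocovariances at each of these lags differ by at most $Cn^{-1/2}\log^6n$ in $L^1$. All larger lags together contribute $O(1/n)$. Summing proves the second claim.\qed

\section{Proofs of Proposition~\ref{pr:match} and Theorem~\ref{th:main}}\label{app:match}

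\paragraph{Stationary expectations.}
Let $g$ be bounded and nonrandom. Lemma~\ref{lem:lln}, applied to $p(z,y)g(y)$ and to $p(z,y)$, gives $\E\max_j|Rg(X_j)-Pg(X_j)|\le C\varepsilon\|g\|_\infty$. By the definition of $\beta_n$,
\begin{equation}\label{eq:onestep}
\E\,\pi_n|(\tilde K-K)g|\le C\|g\|_\infty(\varepsilon+\beta_n).
\end{equation}
Now let $g$ solve $g-Kg=f-\nu f$, and put $\Delta=(\tilde K-K)g$. Invariance gives $\tilde\nu f-\nu f=\tilde\nu\Delta$. Since $\tilde\nu\le\pi_n/\theta$,
\begin{equation}\label{eq:inv}
\E|\tilde\nu f-\nu f|\le C\|f\|_\infty(\varepsilon+\beta_n).
\end{equation}
For products, set $g_r=f_r$ and $g_s=f_sKg_{s+1}$, so that $\nu[f_0,\dots,f_r]=\nu g_0$. Replacing the kernels one at a time, starting from the last, gives
\[
|\tilde\nu[f_0,\dots,f_r]-\tilde\nu g_0|\le\sum_{s=1}^r\tilde\nu|(\tilde K-K)g_s| .
\]
Then \eqref{eq:onestep} and \eqref{eq:inv} apply.

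\paragraph{Long-run variance.}
With $g$ and $\Delta$ as above, $f-\nu f=g-\tilde Kg+\Delta$. Hence
\[
\tilde g:=\sum_{t\ge0}(\tilde K^tf-\tilde\nu f)=g-\tilde\nu g+\sum_{t\ge0}(\tilde K^t\Delta-\tilde\nu\Delta).
\]
By \eqref{eq:sandwich}, $\|\tilde K\Delta\|_\infty\le\pi_n|\Delta|/\theta$, so the last sum has $L^1(\tilde\nu)$ norm at most $C\pi_n|\Delta|$. We also have
\[
s^2(f)=2\cov_\nu(f,g)-\var_\nu f,\qquad\tilde s^2(f)=2\cov_{\tilde\nu}(f,\tilde g)-\var_{\tilde\nu}f .
\]
The bound follows from \eqref{eq:onestep}, and from \eqref{eq:inv} applied to $f$, $g$, $f^2$ and $fg$.

\paragraph{The size of $\beta_n$.}
In the definition of $\beta_n$, the query $y$ has law $\pi Q\le\kappa\pi$. The donor position $X_j$ has law at most $C\pi$, by the first claim of Lemma~\ref{lem:load}. Given $i$, $X_i$ and $y$, the number of donors in the closed ball $B(y,r)$ dominates a binomial variable $N$ with parameters $n-1$ and $p_-\pi(B(y,r))$. Since $\P(N<k)\le k\,\E(N+1)^{-1}$,
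\begin{equation}\label{eq:radius}
\P(\|X_j-y\|>r)\le\kappa\int\min\Big\{1,\frac k{np_-\pi(B(y,r))}\Big\}\pi(dy).
\end{equation}
If $k/n\to0$, this tends to zero for every $r>0$. By Lusin's theorem, for any $\eta>0$ the map $x\mapsto p(x,\cdot)\in L^1(\pi)$ is uniformly continuous on a compact set of measure at least $1-\eta$. Both $y$ and $X_j$ lie in this set except with probability $C\eta$. Thus $\limsup_n\beta_n\le C\eta$, and so $\beta_n\to0$.

Under \ref{H}, partitioning $\X$ into sets of diameter at most $r$ gives $\int\pi(dy)/\pi(B(y,r))\le C'r^{-d}$ for $r\le\operatorname{diam}\X$. So $\P(\|X_j-y\|>r)\le C'k/(nr^d)$ for all $r>0$. Integrating this tail and using $\alpha<d$ gives $\beta_n\le L\,\E\|X_j-y\|^\alpha\le C'(k/n)^{\alpha/d}$. This proves Proposition~\ref{pr:match}.\qed

\paragraph{Proof of Theorem~\ref{th:main}.}
On $\mathcal M$, the Markov property gives, for $s\le t$ and any initial state,
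\[
\big|\E^*[\{f(Y_s)-\hat\nu f\}\{f(Y_t)-\hat\nu f\}]\big|\le8e^{-(t-s)/(C\log n)} .
\]
So the rollout error has conditional second moment at most $C\log n/m$. Off $\mathcal M$ it is at most $2$ in absolute value. Combine this with \eqref{eq:dec} and Propositions~\ref{pr:reuse} and~\ref{pr:match}.\qed

\section{Proof of Proposition~\ref{pr:one}}\label{app:one}

Let $\pi$ be uniform on $\X=[0,1]\times\{0,2\}$, and call the second coordinate the action. Take $P(x,\cdot)=\pi$ and $Q((s,a),\cdot)=\delta_{(s,0)}$. Then $\kappa=2$, $\nu=\pi$ and $\beta_n=0$. Given $\V$, the cycle $\sigma$ is uniform. With probability $1-o(1)$, each action occurs at least $n/3$ times among $X_2,\dots,X_n$. Assume that this holds.

For $k=1$, each row $\W(v,\cdot)$ is a point mass at a donor $\varphi(v)$ with action $0$. Moreover $\varphi(v)=v$ if $v\ne X_1$ has action $0$. Started at $X_{n+1}$, the simulator has a $\V$-measurable first donor $J_1$, and $J_{t+1}=\varphi(\sigma(J_t))$. While $J_1,\dots,J_t$ are distinct and $t<n$, the head $\sigma(J_t)$ is uniform over $n-t$ vertices. The excluded ones are the $t-1$ earlier heads and the vertex that would close a short cycle of $\sigma$.

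Let $N=\lceil\sqrt n\,\rceil$. With probability $1-o(1)$, either a donor repeats within $N$ steps, or at least $N/5$ of the first $N$ heads have action $2$. For such a head $\sigma(J_s)$, consider $J_{s+1}$. Unless it is $X_1$, this vertex is fixed by $\varphi$. If it ever occurs as a head, a donor therefore repeats. So each of the next $N$ steps causes a first repetition with conditional probability at least $(N/5-2)/n$. Since the simulator is deterministic, $\hat\nu$ is supported on at most $2N+1$ points with probability at least $c$.

Let $f$ take independent random signs on $n^2$ equal intervals of the first coordinate. Averaging over the signs gives $\E|\pi f|\le1/n$. On the event above, Khintchine's inequality shows that the average of $|\hat\nu f|$ over the signs is at least $c(2N+1)^{-1/2}$. Hence some choice of signs satisfies the claimed bound.\qed

\section{Proof of Theorem~\ref{th:boot}}\label{app:boot}

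We need a Berry--Esseen bound with polynomial dependence on the mixing time. For completeness we derive one by the classical operator method of Nagaev.

\begin{lem}\label{lem:be}
Let $(Z_t)$ be a Markov chain with kernel $G$ and invariant law $\mu$, such that $\sup_x\tv{G^t(x,\cdot)-\mu}\le2e^{-t/\tau}$ for all $t$, with $\tau\ge1$. Let $|f|\le1$ have long-run variance $s^2\in[s_0^2,s_1^2]$, where $s_0>0$. For every initial law, the Kolmogorov distance between $n^{-1/2}\sum_{t=1}^n\{f(Z_t)-\mu f\}$ and $\mathcal N(0,s^2)$ is at most $C\tau^4/\sqrt n$, where $C$ depends only on $s_0,s_1$.
\end{lem}

\begin{proof}
All norms are supremum norms. Let $g=\sum_{t\ge0}(G^tf-\mu f)$ and $D_t=g(Z_t)-Gg(Z_{t-1})$. Then $|D_t|\le C\tau$, and $\sum_{t\le n}\{f(Z_t)-\mu f\}$ differs from $\sum_{t\le n}D_t$ by at most $C\tau$. It is therefore enough to treat the latter sum.

The function $v(x)=\E_xD_1^2$ has $\mu v=s^2$. Let $h=\sum_{t\ge0}(G^tv-s^2)$, so that $\|h\|\le C\tau^3$ and $v+Gh=h+s^2$. For $0<|u|\le c_1\tau^{-4}$, with $c_1$ small, put
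\[
L\phi(x)=\E_x[e^{iuD_1}\phi(Z_1)],\qquad\psi=1-u^2h/2,\qquad\lambda=e^{-u^2s^2/2}.
\]
Since $\E_xD_1=0$, Taylor expansion gives $\|L\psi-\lambda\psi\|\le C|u|^3\tau^4$. We use the identity
\begin{equation}\label{eq:tele}
L^m1-\lambda^m=(L^m-\lambda^m)(1-\psi)+\sum_{l<m}\lambda^{m-1-l}L^l(L\psi-\lambda\psi).
\end{equation}
As $\|L\|\le1$, it gives $\|L^{m_0}1\|\le1/8$ for $m_0=\lceil6/(u^2s^2)\rceil$. For $\ell=\lceil4\tau\rceil$ and $\|\phi\|\le1$, we also have
\[
\|L^\ell\phi-\mu\phi\|\le C\ell|u|\tau+4e^{-4}\le1/8 .
\]
Thus $\|L^{m_0+\ell}\|\le1/4$. Since $m_0+\ell\le C/u^2$, it follows that $\|L^m\|\le4e^{-cmu^2}$ for all $m$. Substituting this in \eqref{eq:tele} yields
\[
\|L^n1-\lambda^n\|\le C(u^2\tau^3+n|u|^3\tau^4)e^{-cnu^2}.
\]
Now $L^n1(x)$ is the characteristic function of $\sum_{t\le n}D_t$ given $Z_0=x$. Esseen's smoothing inequality bounds the Kolmogorov distance by
\[
C\int_0^{c_1\tau^{-4}}(u\tau^3+nu^2\tau^4)e^{-cnu^2}\,du+\frac{C\tau^4}{\sqrt n}\le\frac{C\tau^4}{\sqrt n}.\qedhere
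\]
\end{proof}

Write $s^2=s^2(f)$ and $\hat s^2=\hat s^2(f)$. Lemma~\ref{lem:be} applies to $P$ with $\tau=C$. On $\mathcal M\cap\{|\hat s^2-s^2|\le s^2/2\}$, it applies to $\hat K$ with $\tau=C\log n$. On this event, comparing the two normal laws bounds the supremum in Theorem~\ref{th:boot} by
\[
Cn^{-1/2}\log^4n+C|\hat s^2-s^2| .
\]
For $C\ge2/s^2$, the same bound holds trivially on the rest of $\mathcal M$. Take expectations, use Propositions~\ref{pr:reuse} and~\ref{pr:match}, and add $\P(\mathcal M^c)\le Cn^{-1/2}$.\qed

\end{document}
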